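\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bf}{\mathfrak{B}_f}
\newcommand{\Kf}{\mathcal{K}_f}
\newcommand{\hf}{\tilde{h}_f}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{On the Integral Representation of Generalized Benamou-Brenier
Functionals: A Short Proof by Distance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Integral Representation by Distance Functions}
\institute{}
\maketitle

\begin{abstract}
The generalized Benamou-Brenier functional of Vogt, Haase, Bednarski and
Lellmann is a supremum over constrained continuous vector fields. Their main
theorem identifies it with the integral of a perspective function. We give a
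short, self-contained proof under the same hypotheses. The idea is to compute
the $L^1$-distance to the set of admissible fields. Since distances are
Lipschitz, this only has to be done for continuous data, and the theorem then
follows by monotone convergence. Neither measurable selections nor Lusin's
theorem are needed, and the required continuous fields are constructed by an
explicit recursion.
\end{abstract}

\section{Motivation and Introduction}

Convex energies of a vector measure $\nu = p\,|\nu|$ often come in two forms,
\begin{equation}
  \sup_{\phi} \int_V \langle \phi, p \rangle \dd|\nu|
  \qquad \text{and} \qquad
  \int_V \, \sup_{y \in Q(t)} \langle y, p(t) \rangle \; |\nu|(\mathrm{d}t),
  \label{eq:two_forms}
\end{equation}
where $\phi$ ranges over continuous fields with values $\phi(t)$ in given
convex sets $Q(t)$. The first form exhibits convexity and lower
semicontinuity, while the second can be evaluated. In the functional lifting
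framework of Vogt et al.~\cite{vogt2020}, the set $Q(t)$ consists of the affine
minorants of an integrand $f(t,\cdot)$. The equality of the two forms is the
main result of that paper \cite[Theorem~4]{vogt2020}, and it is what ties the
lifted energy to the original one.

The principal obstacle in a proof is that $p$ is only measurable. One would
like to assume by density that it is continuous. However, the sets $Q(t)$ are
unbounded, so the expressions in~\eqref{eq:two_forms} can be infinite and do
not depend continuously on $p \in L^1$. In this note, we show that the obstacle
disappears if linear functions are replaced by distance functions.

\subsection{Related Work}

\subsubsection{Integral Representations}
The proof in~\cite{vogt2020} has two parts. The first shows that the
perspective function of $f$ is lower semicontinuous, following Dal
Maso~\cite{dalmaso1979}, and deduces by a separation argument that $Q$ is inner
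semicontinuous, following Bouchitt\'e and Valadier~\cite{bouchitte1988}. The
second quotes the equality in~\eqref{eq:two_forms} for inner semicontinuous $Q$
from Perkki\"o \cite[Theorem~1]{perkkio2018}, who extends a theorem of
Rockafellar \cite[Theorem~6]{rockafellar1971}.

The proof of that equality obtains a nearly optimal measurable field from the
interchange theorem for normal integrands
\cite[Theorem~14.60]{rockafellar1998}, which rests on measurable selection. The
field is restricted to a compact set by Lusin's theorem, extended by Michael's
selection theorem~\cite{michael1956}, and cut off using the regularity
of~$|\nu|$. A general representation theory is developed
in~\cite{bouchitte1988}. For open $V$, one can alternatively argue by
biconjugation, at the price of Reshetnyak's lower semicontinuity theorem
\cite[Theorem~2.38]{ambrosio2000} and the Krein-\v{S}mulian theorem.

\subsubsection{Selections and Distance Functions}
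For sets of \emph{integrable} selections, the $L^1$-distance is the integral of
the pointwise distances by the interchange formula of Hiai and
Umegaki~\cite{hiai1977}. The closest antecedent of our distance formula is due
to Garrido, P\'erez-Aros and Vilches \cite[Section~3]{garrido2022}. They
interchange infimum and integral over continuous functions for integrands with
inner semicontinuous epigraphs, using continuous majorants and Michael's
theorem. For continuous data, our Proposition~\ref{prop:distance} is
essentially an instance of their result, and we use majorants in the same way.

The successive approximation in our proof is Michael's
idea~\cite{michael1956}, with a center of mass in place of his partitions of
unity. Producing selections by integration is also a known device; see,
e.g.,~\cite{semenov2008}. So is the description of inner semicontinuity by
distance functions \cite[Proposition~5.11]{rockafellar1998}.

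\subsection{Contribution}

Our proof rests on the elementary limit
\begin{equation}
  k - \| k e - y \| \;\nearrow\; \langle y, e \rangle
  \qquad (k \to \infty, \ \|e\| = 1),
  \label{eq:busemann}
\end{equation}
familiar from the Busemann functions of Euclidean space
\cite[Chapter~II.8]{bridson1999}. It converts the maximization of
$\int \langle \phi, p \rangle \dd|\nu|$ into the minimization of the
$L^1$-distance from $\phi$ to $kp$. The value of the latter problem is
$1$-Lipschitz in its data, so the density argument becomes valid. We have not
seen this reduction in the literature.

As a result, no measurable field has to be selected, restricted or extended,
and infinite energies need no separate treatment. We also shorten the pointwise
part: the two semicontinuity arguments of~\cite{vogt2020} are replaced by the
two identities \eqref{eq:shift} and~\eqref{eq:max} below.

\section{A Distance-Based Approach to the Integral Representation}

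\subsection{Preliminaries and Notation}
\label{subsec:preliminaries}

Throughout, $V \subset \R^n$ is locally compact and $\|\cdot\|$ is the
Euclidean norm. We write $C_c$ for the compactly supported continuous functions
on $V$ and $C_0$ for their uniform closure. The dual of $C_0(V,\R^{m+1})$ is
the space $\mathcal{M}(V,\R^{m+1})$ of finite vectorial Radon measures. Each
such measure has the form $\nu = p\,|\nu|$, where $|\nu|$ is its total
variation and $p$ is a Borel function, chosen so that $\|p\| = 1$ everywhere.

Besides monotone and dominated convergence and Jensen's inequality, we use the
following textbook facts.
\begin{itemize}
  \item A proper, convex and lower semicontinuous function on $\R^m$ is the
  supremum of its affine minorants \cite[Theorem~12.1]{rockafellar1970}.
  \item A nonempty closed convex set $C \subset \R^{m+1}$ has a point $z$
  nearest to any given~$y$, and $z$ maximizes $\langle \cdot, y - z \rangle$
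  over $C$.
  \item For each compact subset of $V$, some $\chi \in C_c(V,[0,1])$ equals $1$
  on it, and $C_c$ is dense in $L^1_\mu$ for each finite Radon measure
  $\mu \geq 0$ \cite[2.12 and~3.14]{rudin1987}.
\end{itemize}

\subsection{The Functional and Its Pointwise Constraints}

We recall the objects studied in~\cite{vogt2020}. The convex conjugate $f^*$
refers to the second variable.

\begin{defn}
  Let $f : V \times \R^m \to [0,\infty]$ be jointly lower semicontinuous, with
  $f(t,\cdot)$ convex for each $t$. Set
  \begin{align}
    Q(t) &:= \{ (a,b) \in \R^m \times \R : f^*(t,a) + b \leq 0 \}, \\
    \Kf &:= \{ \phi \in C_0(V,\R^{m+1}) : \phi(t) \in Q(t) \ \forall t \in V \}.
  \end{align}
  The \textup{generalized Benamou-Brenier functional} and the
  \textup{pointwise perspective function} of $f$ are
  \begin{equation}
    \Bf(\nu) := \sup_{\phi \in \Kf} \int_V \langle \phi, \mathrm{d}\nu \rangle,
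    \qquad
    \hf(t,\xi,\lambda) := \begin{cases}
      \lambda f(t,\xi/\lambda), & \lambda > 0, \\
      \lim_{\rho \searrow 0} \rho f(t,\xi/\rho), & \lambda = 0, \\
      +\infty, & \lambda < 0.
    \end{cases}
  \end{equation}
  \label{def:bb}
\end{defn}

\begin{thm}[{\cite[Theorem~4]{vogt2020}}]
  Let $V \subset \R^n$ be locally compact, let $f$ be as in
  Definition~\ref{def:bb}, and suppose that $f(\cdot,0)$ is locally bounded.
  Then every $\nu = p\,|\nu| \in \mathcal{M}(V,\R^{m+1})$ satisfies
  \begin{equation}
    \Bf(\nu) = \int_V \hf(t,p(t)) \, |\nu|(\mathrm{d}t).
  \end{equation}
  \label{thm:main}
\end{thm}

These hypotheses are in force from now on. By definition, $(a,b) \in Q(t)$
means that $\langle a,\cdot \rangle + b \leq f(t,\cdot)$. Hence $Q(t)$ is
closed and convex, and it contains $(0,b)$ for all $b \leq 0$. The distance
function
\begin{equation}
  D(t,y) := \min_{z \in Q(t)} \| y - z \|, \qquad (t,y) \in V \times \R^{m+1},
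\end{equation}
is therefore convex and $1$-Lipschitz in $y$, with $0 \leq D(t,y) \leq \|y\|$.
The next lemma contains all that we need to know about $f$.

\begin{lem}
  For all $t \in V$ and $w \in \R^{m+1}$,
  \begin{equation}
    \hf(t,w) = \sup_{y \in Q(t)} \langle y, w \rangle.
    \label{eq:support}
  \end{equation}
  Moreover, $\hf$ is lower semicontinuous and $D$ is upper semicontinuous on
  $V \times \R^{m+1}$.
  \label{lem:pointwise}
\end{lem}
\begin{proof}
  Write $w = (\xi,\lambda)$. For $\lambda < 0$, both sides
  of~\eqref{eq:support} are $+\infty$. For $\lambda > 0$, the identity says
  that $f(t,\cdot)$ is the supremum of its affine minorants.

  Let $W$ be a relatively open subset of $V$ on which
  $f(\cdot,0) \leq M < \infty$. For $t \in W$, $\lambda \geq 0$ and $\rho > 0$,
  the case just treated gives
  \begin{equation}
    (\lambda+\rho) \, f\Bigl(t,\frac{\xi}{\lambda+\rho}\Bigr) - \rho M
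    = \sup_{(a,b) \in Q(t)}
      \bigl[ \langle a,\xi \rangle + b\lambda - \rho (M-b) \bigr].
    \label{eq:shift}
  \end{equation}
  Here $b \leq f(t,0) \leq M$, so this quantity increases to the right-hand
  side of~\eqref{eq:support} as $\rho \searrow 0$. Taking $\lambda = 0$
  completes the proof of~\eqref{eq:support}. It also follows that $\hf$ is, on
  $W \times \R^m \times [0,\infty)$, the supremum over $\rho$ of the lower
  semicontinuous functions on the left of~\eqref{eq:shift}. Since
  $\hf = +\infty$ for $\lambda < 0$ and the sets $W$ cover $V$, the function
  $\hf$ is lower semicontinuous.

  Finally, we have
  \begin{equation}
    D(t,y) = \max_{\|w\| \leq 1} \bigl[ \langle y,w \rangle - \hf(t,w) \bigr].
    \label{eq:max}
  \end{equation}
  Indeed, let $z \in Q(t)$ be nearest to $y$. By~\eqref{eq:support}, the
  bracket is at most $\langle y-z, w \rangle \leq D(t,y)$, with equality
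  throughout for $w = (y-z)/\|y-z\|$, or for $w = 0$ if $y = z$. Thus each set
  $\{D \geq c\}$ is the projection of a closed set along the compact ball
  $\{\|w\| \leq 1\}$, and so it is closed. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that the $L^1$-distance to $\Kf$ can be computed pointwise.

\begin{prop}
  For every finite Radon measure $\mu \geq 0$ on $V$ and every
  $u \in L^1_\mu(V,\R^{m+1})$,
  \begin{equation}
    \inf_{\phi \in \Kf} \int_V \| u - \phi \| \dd\mu
    = \int_V D(t,u(t)) \, \mu(\mathrm{d}t).
    \label{eq:distance}
  \end{equation}
  \label{prop:distance}
\end{prop}
\begin{proof}
  The function $D$ is Borel by Lemma~\ref{lem:pointwise}, and ``$\geq$'' is
  clear. Both sides are finite and $1$-Lipschitz as functions of
  $u \in L^1_\mu$, so we may assume $u \in C_c$. Then $g(t) := D(t,u(t))$ is
  bounded and upper semicontinuous. It is therefore the pointwise limit, as
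  $\ell \to \infty$, of the uniformly bounded Lipschitz functions
  \[
    t \mapsto 1/\ell + \sup_{s \in V} \bigl[ g(s) - \ell \|t-s\| \bigr],
    \qquad \ell \geq 1,
  \]
  which exceed $g$. By dominated convergence, it suffices to find, for each
  bounded continuous $r > g$ and each $\epsilon > 0$, a field $\phi \in \Kf$
  with $\|u - \phi\| \leq r + \epsilon$ on~$V$.

  Put $u_0 := u$, $r_0 := r$ and $r_j :\equiv 2^{-j}\epsilon$ for $j \geq 1$.
  Suppose that $u_j$ is bounded and continuous with $D(t,u_j(t)) < r_j(t)$ for
  all $t$, as is the case for $j = 0$. By Lemma~\ref{lem:pointwise}, the set
  \[
    G_j := \{ (t,y) : \| y - u_j(t) \| < r_j(t), \ D(t,y) < r_{j+1}(t) \}
  \]
  is open in $V \times \R^{m+1}$. Its section at $t$ contains the point of
  $Q(t)$ nearest to $u_j(t)$, and all its sections lie in one ball. Let
  $\omega_j$ be the distance to $(V \times \R^{m+1}) \setminus G_j$, which is
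  $1$-Lipschitz and positive exactly on $G_j$. Define the center of mass
  \begin{equation}
    u_{j+1}(t) := \frac{\int_{\R^{m+1}} y \, \omega_j(t,y) \dd y}
                       {\int_{\R^{m+1}} \omega_j(t,y) \dd y}.
    \label{eq:center}
  \end{equation}
  Both integrals are Lipschitz in $t$ and the denominator is positive, so
  $u_{j+1}$ is continuous. The two strict inequalities defining $G_j$ are
  convex in $y$, so Jensen's inequality gives
  \[
    \| u_{j+1}(t) - u_j(t) \| < r_j(t), \qquad D(t,u_{j+1}(t)) < r_{j+1}(t).
  \]
  Hence the recursion continues, and $u_j$ converges uniformly to a continuous
  $v$ with $\|u - v\| \leq r + \epsilon$ and $D(t,v(t)) = 0$, i.e.,
  $v(t) \in Q(t)$ for all $t$.

  Choose $\chi \in C_c(V,[0,1])$ equal to $1$ on the support of $u$, and let
  $\phi := \chi v$. Since $Q(t)$ is convex and contains $0$, we have
  $\phi \in \Kf$. Moreover,
  $\|u - \phi\| = \chi \|u - v\| \leq r + \epsilon$. \qed
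\end{proof}

The theorem follows by applying this formula along the ray $u = kp$.

\begin{proof}[of Theorem~\ref{thm:main}]
  The left-hand side of~\eqref{eq:busemann} is nondecreasing in $k \geq 1$ by
  the triangle inequality, and it equals
  $(2k \langle y,e \rangle - \|y\|^2)/(k + \|ke - y\|)$. This
  proves~\eqref{eq:busemann}. Taking $e = p(t)$ and the supremum over
  $y \in Q(t)$, we obtain from~\eqref{eq:support} that
  \begin{equation}
    0 \leq k - D(t,kp(t)) \;\nearrow\; \hf(t,p(t)) \qquad (k \to \infty).
    \label{eq:limit}
  \end{equation}
  Consequently,
  \begin{align*}
    \Bf(\nu)
    &= \sup_{\phi \in \Kf} \, \sup_{k \in \N}
       \int_V \bigl( k - \| kp - \phi \| \bigr) \dd|\nu| \\
    &= \sup_{k \in \N} \int_V \bigl( k - D(t,kp(t)) \bigr) \, |\nu|(\mathrm{d}t)
     = \int_V \hf(t,p(t)) \, |\nu|(\mathrm{d}t).
  \end{align*}
  The first equality is monotone convergence in~\eqref{eq:busemann}, with the
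  integrable lower bound $-\|\phi\|$. The second exchanges the two suprema and
  uses Proposition~\ref{prop:distance} with $\mu = |\nu|$. The third is
  monotone convergence in~\eqref{eq:limit}. \qed
\end{proof}

\subsection{Regularity of the Admissible Fields}

The fields constructed above have compact support, so Theorem~\ref{thm:main}
remains true with $C_c$ in place of $C_0$. It fails for Lipschitz fields. To
see this, let $V = [0,1]$, $m = 2$ and
$f(t,\zeta) = |\zeta_1 + \sqrt{t}\,\zeta_2|$, so that
\[
  Q(t) = \{ (s, s\sqrt{t}, b) : |s| \leq 1, \ b \leq 0 \}.
\]
Every $\phi \in \Kf$ satisfies $\phi_2(t) = \sqrt{t}\,\phi_1(t)$, which forces
$\phi_1(0) = 0$ if $\phi$ is Lipschitz. Such fields pair to zero with the point
mass $\nu = (1,0,0)\,\delta_0$, whereas $\Bf(\nu) = 1$. On compact $V$, each
iterate~\eqref{eq:center} is Lipschitz. The passage to the limit in that
recursion therefore cannot be omitted.

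\section{Conclusion}

We have proved the integral representation of~\cite{vogt2020} under its
original hypotheses, allowing integrands that take the value $+\infty$ and
measures of infinite energy. Only the textbook facts of
Section~\ref{subsec:preliminaries} were assumed. The simplification comes from
the order of the limits: the density of the measure is approximated while the
problem is still Lipschitz, and the perspective function appears only at the
end, as an increasing limit.

\end{document}
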